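\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\gK}{\mathsf{K}}
\newcommand{\gM}{\mathsf{M}}
\newcommand{\gD}{\mathsf{D}}

\title{Moment coefficients as asymptotically best tests of normality
when the dimension exceeds the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study tests of normality based on $n\le p^{1-\delta}$ observations in
$\R^p$, with unrestricted mean and covariance. The alternative is any
density whose standardized form has Poincar\'e constant $p^{o(1)}$, for
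example any log-concave density. Power is averaged over the orientation
of the alternative and minimized over its mean and covariance. We
determine the best attainable power as $p\to\infty$ and show that,
whenever its limit is nontrivial, it is attained by a linear combination
of finitely many sample moment coefficients. For $n\le p^{3/4-\delta}$ a
weighted kurtosis suffices against all these alternatives, and the
exponent $3/4$ cannot be increased. Against those with independent
components, the kurtosis and two skewnesses suffice throughout
$n\le p^{1-\delta}$. If the components have a fixed skewed law with zero
excess kurtosis, the critical sample size is of order $p^{4/5}$.
\end{abstract}

\section{Introduction}

E.\,S.\ Pearson \cite{Pearson} expected that, in large samples and
against small departures from normality, the best tests would be built
from the sample moment coefficients. Takemura, Matsui and Kuriki
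\cite{TMK}, extending Ferguson \cite{Ferguson}, proved a version of this
for fixed sample size: the skewness and the kurtosis are locally best
invariant against several important families. They also identified two
obstacles to a general statement. The best test depends on the family,
since contamination produces almost any score function. In the
multivariate case there are moreover many invariant moments, and the
general linear group and the triangular group lead to different tests.

We show that both obstacles can be overcome when the dimension $p$ is
much larger than the sample size $n$. Then no family tending to the
normal law needs to be chosen. Ignorance of the covariance matrix
already turns a law such as the uniform distribution on a convex body
into a small departure. For every alternative satisfying a Poincar\'e
inequality with constant $p^{o(1)}$, taken in a uniformly random
orientation, and for $n\le p^{1-\delta}$, we find the limiting maximin
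power among all tests. It is determined by finitely many orthogonal
invariants of the cumulants. The list starts with Mardia's kurtosis
\cite{Mardia}, which can act from $n\approx p^{2/3}$. A sixth order
coefficient follows at $p^{3/4}$. At $p^{4/5}$ come an eighth order
coefficient, Mardia's skewness, and the skewness of M\'ori, Rohatgi and
Sz\'ekely \cite{MRS}. For independent components only the kurtosis and
the two skewnesses remain. The optimal statistics are invariant under
the triangular group, and the first of them is closely related to the
statistic in Theorem 3 of \cite{TMK}.

The classical theory of multivariate tests, reviewed in \cite{Henze}, is
based on affine invariance. For $n\le p+1$ all affine invariant tests are
trivial; see for instance \cite{Hoff}. Chen and Xia \cite{ChenXia} and
Bing and Latremouille \cite{Bing} proposed tests for high dimensions, and
the latter authors proved consistency against several classes of
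alternatives. Both papers restrict the covariance matrix, and neither
determines the best possible power. Our result is also related to the
approximate normality of random projections \cite{DF,Klartag07} and to
limit theorems in total variation for Gram matrices \cite{BG}. Here the
same projection acts on all $n$ observations, and its rank $n-1$ may be
as large as $p^{1-\delta}$.

The main step of the proof is to expand the derivative of the power of an
arbitrary test in the cumulants of the Gram matrix of the sample. The
Poincar\'e inequality makes the remainder negligible after finitely many
terms. Several tools are borrowed: cumulant expansions \cite{Barbour},
Appell polynomials \cite{GS}, iteration of functional inequalities
\cite{AW}, and bounds for graph sums by operator norms \cite{MS}. Graph
invariants of tensors and the Weingarten calculus were applied to
polynomial tests in orthogonally invariant problems in \cite{KMW}.

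Section \ref{sec:main} formulates the problem and states the main
theorem. Section \ref{sec:families} applies it to log-concave laws and to
independent components. The main proofs are collected in Appendix
\ref{app}.

\section{Best tests of normality in high dimensions}
\label{sec:main}

Let $X\in\R^p$ have a density, mean $0$ and covariance matrix $I_p$. Its
law depends on $p$. We observe i.i.d.\ vectors $x_1,\dots,x_n$, where
$2\le n\le p$, and test
\[
H_0:\ x_i\sim N_p(\mu,\Sigma)\qquad\text{vs.}\qquad
H_1:\ x_i\sim \mu+\Sigma^{1/2}OX .
\]
The mean $\mu$, the positive definite matrix $\Sigma$ and the orthogonal
matrix $O$ are unknown. Thus $H_1$ consists of all nonsingular affine
images of $X$. Fix $0<\alpha<1$ and put
\begin{equation}
\label{eq:beta}
\beta_n=\sup_\varphi\ \inf_{\mu,\Sigma}\int_{O(p)}
E_{\mu,\Sigma,O}[\varphi]\,dO ,
\end{equation}
where $dO$ is the Haar probability measure and $\varphi$ ranges over all
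tests of level $\alpha$ under $H_0$.

Clearly $\beta_n$ bounds the power that can be guaranteed for every $O$,
and it equals that power if $X$ is spherical. For general $X$ the worst
orientation may carry no information at all. Indeed, the argument of
Proposition \ref{prop:HS} shows that the guaranteed power is only
$\alpha$ as soon as $X$ has one normal marginal of dimension $n-1$. All
optimality statements below refer to the criterion (\ref{eq:beta}).

Put $N=n-1$. Let $H$ be an $n\times N$ matrix with orthonormal columns
orthogonal to $(1,\dots,1)'$. Its rows $u_i\in\R^N$ satisfy
\[
u_i'u_l=\delta_{il}-1/n,\qquad \sum_iu_i=0,\qquad \sum_iu_iu_i'=I_N .
\]
Write the first $N$ columns of $H'(x_1,\dots,x_n)'$ as $QR$, with $Q$
orthogonal and $R$ upper triangular with positive diagonal. The vectors
$z_i=\sqrt n\,Q'u_i$ are the residuals of the first $N$ coordinates,
standardized by the Cholesky root of their sample covariance matrix. The
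matrix $Q$ is unchanged by $x_i\mapsto\mu+Bx_i$ if $B$ is lower
triangular with positive diagonal. Under $H_0$ it is Haar distributed.
Let $L$ be its likelihood ratio when $O$ is Haar distributed under $H_1$.
The Hunt--Stein argument gives the following reduction.

\begin{proposition}
\label{prop:HS}
$\beta_n$ is the power of the level $\alpha$ Neyman--Pearson test based
on $L$.
\end{proposition}

We use one regularity condition.

\begin{assumption}
\label{ass}
There are constants $C_p=p^{o(1)}$ such that
$\operatorname{Var}f(X)\le C_p\,E\|\nabla f(X)\|^2$ for all locally
Lipschitz $f$.
\end{assumption}

We now describe the moment coefficients. A \emph{graph} $G$ is connected
and may have loops and multiple edges. It has $v$ vertices and $e$ edges,
and each edge consists of two \emph{legs}. The group $\Aut G$ consists of
the permutations of the legs that preserve their grouping into edges and
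into vertices. Place the cumulant tensor $\kappa_d(X)$ at each vertex of
degree $d$ and contract indices along the edges. Call the resulting
number $\gamma_G$, and set
\begin{equation}
\label{eq:h}
h_G=\frac{\gamma_G\,n^{(v+e)/2}}{3^{e/2}\,p^{e}\,|\Aut G|^{1/2}} .
\end{equation}
Three graphs are of special interest. The graph $\gK$ has one vertex and
two loops. The graph $\gM$ has two vertices joined by three edges. The
graph $\gD$ has two vertices, each with one loop, joined by one edge.
With $\tilde X$ an independent copy of $X$,
\[
\gamma_\gK=E\|X\|^4-p(p+2),\qquad
\gamma_\gM=E(X'\tilde X)^3,\qquad
\gamma_\gD=\big\|E[\|X\|^2X]\big\|^2 .
\]
These are Mardia's excess kurtosis and the two skewnesses mentioned in
the introduction. The automorphism groups have orders $8$, $12$ and $8$,
so that
\begin{equation}
\label{eq:three}
h_\gK=\frac{\gamma_\gK n^{3/2}}{\sqrt{72}\,p^2},\qquad
h_\gM=\frac{\gamma_\gM n^{5/2}}{18\,p^3},\qquad
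h_\gD=\frac{\gamma_\gD n^{5/2}}{\sqrt{216}\,p^3}.
\end{equation}

Let $\cG$ consist of $\gM$ and of all graphs with minimum degree at least
$3$ that become trees when their loops are deleted. A single vertex
counts as a tree. These are the only graphs that matter.

\begin{proposition}
\label{prop:size}
Under Assumption \ref{ass}, for each fixed graph $G$ of minimum degree at
least $3$,
\[
h_G^2\le p^{1+o(1)}(n/p)^{v+e}\quad\text{if } G\in\cG,\qquad
h_G^2\le p^{o(1)}(n/p)^{v+e}\quad\text{if } G\notin\cG .
\]
\end{proposition}

For the sample coefficients let $a_d=\sum_iu_i^{\otimes d}$, and let
$a_d^\circ$ be its orthogonal projection on the traceless symmetric
tensors. Let $a_G$, respectively $a_G^\circ$, be the tensor product over
the vertices of $G$ of $a_d$, respectively $a_d^\circ$, where $d$ is the
degree. These tensors have one index for each leg. For a symmetric
$N\times N$ matrix $M$ define
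\[
F_G(M)=\frac{\langle a_G^\circ,M^{\otimes e}\rangle}
{(|\Aut G|\,n^v)^{1/2}},
\]
with one copy of $M$ on each edge. Our statistics are
\begin{equation}
\label{eq:T}
T_G=F_G(Q\Lambda Q'),\qquad
\Lambda=\sqrt{3/n}\;\operatorname{diag}(n-2j)_{1\le j\le N}.
\end{equation}
Up to normalization, $T_G$ contracts the traceless parts of the sample
moments $\sum_iz_i^{\otimes d}$ along $G$, with weight $n-2j$ for the
$j$th coordinate. In particular, with $r_{il}=z_i'\Lambda z_l/n$,
\[
T_\gK=\frac{\sum_i r_{ii}^2-k_n}{\sqrt{8n}},\qquad
T_\gM=\frac{\sum_{i,l}r_{il}^3}{\sqrt{12}\,n},\qquad
T_\gD=\frac{\sum_{i,l}r_{ii}r_{il}r_{ll}}{\sqrt8\,n},
\]
where $k_n=2n+O(1)$ is the null mean of $\sum_ir_{ii}^2$.

Fix $0<\delta\le1/5$. Let $\cG_\delta$ be the finite set of isomorphism
classes in $\cG$ with $v+e\le1/\delta$, and let $h=(h_G)$ and $T=(T_G)$
be indexed by $\cG_\delta$.

\begin{theorem}
\label{thm}
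Suppose that Assumption \ref{ass} holds, $p\to\infty$ and
$\sqrt p\le n\le p^{1-\delta}$. Under $H_0$, $T$ converges in
distribution to $N(0,I)$. If $\|h\|$ is bounded, then under $H_0$
\[
\log L=h'T-\tfrac12\|h\|^2+o_P(1).
\]
\end{theorem}

Let $\Phi$ be the standard normal distribution function and
$z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{corollary}
\label{cor:power}
Under Assumption \ref{ass}, as $p\to\infty$ with
$2\le n\le p^{1-\delta}$,
\[
\beta_n=\Phi(\|h\|-z_\alpha)+o(1).
\]
If $\|h\|$ is bounded away from $0$ and $\infty$, this power is attained
up to $o(1)$ by the level $\alpha$ test that rejects for large $h'T$.
\end{corollary}

The vector $T$ does not depend on the alternative. Its null distribution
depends on neither $p$ nor $(\mu,\Sigma)$, so critical values can be
simulated from a Haar matrix.

It is instructive to compare $T_\gK$ with the locally best triangular
invariant statistic of \cite[Theorem 3]{TMK}, which is defined for $n>p$.
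With $\lambda_j=n+p-2j$, that statistic can be rewritten as
\[
\sum_i\Big(\sum_j\lambda_jz_{ij}^2\Big)^2
+2\sum_{i,j,k}\lambda_{\max(j,k)}z_{ij}^2z_{ik}^2 .
\]
At the largest admissible dimension $p=n-1$, the first sum is an
increasing affine function of $T_\gK$.

\section{Log-concave family and independent component family}
\label{sec:families}

\subsection{Log-concave family}

Klartag \cite{Klartag23} proved that every log-concave density with
identity covariance satisfies the Poincar\'e inequality with
$C_p=O(\log p)$. Hence Assumption \ref{ass} holds for all such densities.
The only graph in $\cG$ with $v+e\le3$ is $\gK$, so Proposition
\ref{prop:size} and Theorem \ref{thm} give the following form of
Corollary \ref{cor:power}.

\begin{corollary}
\label{cor:kurt}
Let $X$ be log-concave, or more generally satisfy Assumption \ref{ass}.
If $n\le p^{3/4-\delta}$, then
$\beta_n=\Phi(|h_\gK|-z_\alpha)+o(1)$. If $|h_\gK|$ is bounded away from
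$0$ and $\infty$, this is attained by the one-sided test based on $T_\gK$
in the direction of the sign of $\gamma_\gK$.
\end{corollary}

For the cube $\gamma_\gK=-6p/5$, which gives
$|h_\gK|=n^{3/2}/(\sqrt{50}\,p)$. For the ball $\gamma_\gK\sim-2p$, which
gives $|h_\gK|\sim n^{3/2}/(\sqrt{18}\,p)$.

If $X$ and $-X$ have the same law, then $\gamma_G=0$ for every graph with
a vertex of odd degree. In the whole range $n\le p^{1-\delta}$ only the
one-vertex graphs then contribute to $h$.

\subsubsection{A case where skewness and kurtosis do not suffice}

Consider the log-concave density proportional to $\exp(-\sqrt p\,\|x\|)$
on the ball $\|x\|\le\sqrt p+c$. The variable $s=\|x\|-\sqrt p$ has
density proportional to $(1+s/\sqrt p)^{p-1}e^{-\sqrt p\,s}$ on
$(-\sqrt p,c]$. It converges with all moments, locally uniformly in $c$,
to a standard normal variable conditioned to be at most $c$. With
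$\lambda=\Phi'(c)/\Phi(c)$, the limit has variance
$1-\lambda(c+\lambda)$ and third cumulant
\[
\mu_3=-\lambda\{(c+\lambda)^2+\lambda(c+\lambda)-1\}.
\]
The derivative of the variance in $c$ is $-\mu_3$. The variance is below
$1/2$ at $c=0$ and tends to $1$ as $c\to\infty$, so it equals $1/2$ at
some $c_0>0$. There $\mu_3\ne0$, since otherwise
$c_0+\lambda=\lambda=1/\sqrt2$.

Let $X$ be the rescaled vector with identity covariance. Then
$(\|X\|^2-p)/(2\sqrt p)$ has the same limit as $s-Es$. By continuity we
can choose $c=c(p)\to c_0$ so that $\operatorname{Var}\|X\|^2=2p$
exactly. As $X$ is spherical, its cumulants of orders $3$, $4$ and $5$
then vanish. For the graph $G$ with one vertex and three loops, the third
cumulant of $\|X\|^2$ equals $\gamma_G+8p$. Hence
$\gamma_G\sim8\mu_3p^{3/2}$. Since $|\Aut G|=48$, for $n=O(p^{3/4})$ we
obtain
\[
\beta_n=\Phi\Big(\frac{2|\mu_3|\,n^2}{9\,p^{3/2}}-z_\alpha\Big)+o(1).
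\]
At $n\asymp p^{3/4}$ this exceeds $\alpha$ by a positive amount, whereas
$(T_\gK,T_\gM,T_\gD)$ keeps its null limit by Le Cam's third lemma. Thus
the exponent $3/4$ in Corollary \ref{cor:kurt} is sharp.

\subsection{Independent component family}

Suppose that the coordinates of $X$ are independent and Assumption
\ref{ass} holds. The cumulant tensors are diagonal with entries bounded
by $p^{o(1)}$. Therefore $|\gamma_G|\le p^{1+o(1)}$ and
\[
h_G^2\le p^{2+v-e+o(1)}(n/p)^{v+e}.
\]
This tends to zero unless $e=v+1$. Since $2e\ge3v$, only $\gK$, $\gM$ and
$\gD$ are left.

\begin{corollary}
\label{cor:ica}
If $X$ has independent coordinates, Assumption \ref{ass} holds and
$n\le p^{1-\delta}$, then Theorem \ref{thm} and Corollary \ref{cor:power}
hold with $h=(h_\gK,h_\gM,h_\gD)$ and $T=(T_\gK,T_\gM,T_\gD)$.
\end{corollary}

For example, let the coordinates have a common fixed density satisfying a
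Poincar\'e inequality, with skewness $k_3$ and excess kurtosis $k_4$.
Assumption \ref{ass} holds by tensorization, and (\ref{eq:three}) gives
\[
\beta_n=\Phi\bigg(\sqrt{\frac{k_4^2\,n^3}{72\,p^2}
+\frac{5\,k_3^4\,n^5}{648\,p^4}}-z_\alpha\bigg)+o(1),
\qquad n\le p^{1-\delta}.
\]
The critical sample size is of order $p^{2/3}$ if $k_4\ne0$, and of order
$p^{4/5}$ if $k_4=0$ and $k_3\ne0$. If both vanish, then
$\beta_n\to\alpha$ for $n\le p^{1-\delta}$, whatever the higher cumulants
may be.

\appendix
\section{Proofs}
\label{app}

Norms of tensors are Euclidean unless marked $\op$. We write
$\zeta\prec y$ if, for every fixed $r$ and $\epsilon>0$, the $L^r$ norm
of $\|\zeta\|$ is at most $p^\epsilon y$ for large $p$. Such bounds are
uniform in the auxiliary parameters that appear. Orders of tensors are
bounded in terms of $\delta$. The Poincar\'e inequality implies that all
moments of $X$ are finite.

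\subsection{Proof of Proposition \ref{prop:HS}}

The group of maps $g=(\mu,B)$, with $B$ lower triangular with positive
diagonal, is solvable and hence amenable. So there are probability
measures $\nu_k$ on it whose total variation distance from any fixed
right translate tends to zero; see \cite{BM}. Given a level $\alpha$ test
$\varphi$, put $\varphi_k(x)=\int\varphi(gx)\,\nu_k(dg)$. This test has
level $\alpha$. Since $B=(BB')^{1/2}O_1$ with $O_1$ orthogonal, its
average power at $(0,I)$ is at least the infimum in (\ref{eq:beta}).

Almost every data matrix $x$ lies in the orbit of $x(Q)=(HQ,0)$, so
$\varphi_k(x)-\varphi_k(x(Q))\to0$. By bounded convergence, the tests
$\varphi_k(x(Q))$ have size at most $\alpha+o(1)$ and power at least that
infimum minus $o(1)$, as $k\to\infty$. Rescaling them to level $\alpha$
shows that the infimum does not exceed the Neyman--Pearson power.
Conversely, the size and the average power of a test based on $Q$ do not
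depend on $(\mu,\Sigma)$. \hfill$\Box$

\subsection{Consequences of the Poincar\'e inequality}

For random vectors $V_1,\dots,V_j$, the Wick product
$[V_1,\dots,V_j]$ is the coefficient of $s_1\otimes\dots\otimes s_j$ in
the formal series
\[
\exp\Big(\sum_l\langle s_l,V_l\rangle\Big)\Big/
E\exp\Big(\sum_l\langle s_l,V_l\rangle\Big).
\]
It is multilinear and has mean zero for $j\ge1$. As a polynomial, its
derivative in $V_l$ is the Wick product of the other vectors. The Appell
polynomial of $V$ is $A_j(V)=[V,\dots,V]$. Its generating series is
$\exp(\langle s,V\rangle-K(s))$, where $K$ is the cumulant series of $V$.
If the law of $V_\tau$ depends smoothly on $\tau$ and has Appell
polynomials $A_j^\tau$, this series shows that
\begin{equation}
\label{eq:appell}
\partial_\sigma EA_j^\tau(V_\sigma)\big|_{\sigma=\tau}=\dot\kappa_j,
\qquad
\partial_\tau\langle c,A_j^\tau\rangle
=-\sum_{r=1}^j\binom jr\langle c,\dot\kappa_r\otimes A_{j-r}^\tau\rangle
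\end{equation}
for symmetric $c$, where $\dot\kappa_r=\partial_\tau\kappa_r(V_\tau)$.

In the next two lemmas, all random quantities are smooth functions, with
finite moments, of a vector $\omega$ whose Poincar\'e constant $C$ is
$p^{o(1)}$.

\begin{lemma}
\label{lem:wick}
(i) If $f$ is vector valued and $\nabla f\prec y$, then $f-Ef\prec y$.

(ii) If $\|\nabla V_l\|_\op\prec y_l$, then
$\langle c,[V_1,\dots,V_j]\rangle\prec y_1\cdots y_j\|c\|$ for every
deterministic tensor $c$, which may have additional free indices.

If $C$ is bounded and the hypotheses hold with constants in place of
$p^\epsilon$, so do the conclusions.
\end{lemma}

\begin{proof}
Put $g=\|f-Ef\|$. The $L^2$ bound in (i) follows by summing over
coordinates. The Poincar\'e inequality for $g^{r/2}$ and H\"older's
inequality give
\[
\|g\|_{L^r}^2\le\|g\|_{L^{r/2}}^2+Cr^2\|\nabla f\|_{L^r}^2 .
\]
Iterate over $r=4,8,\dots$. In (ii) the mean is zero, and the gradient
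has norm at most
\[
\sum_l\|\nabla V_l\|_\op\,
\|\langle c,[V_1,\dots,V_{l-1},V_{l+1},\dots,V_j]\rangle\|,
\]
with the $l$th index of $c$ left free. Use (i) and induction on $j$.
\end{proof}

\begin{lemma}
\label{lem:expansion}
Let $\xi=\xi(\tau,\omega)$ satisfy $\|\nabla_\omega\xi\|_\op\prec\eta$
and $\partial_\tau\xi\prec p^2$. Let $g$ be smooth near the range of
$\xi$, with $\nabla^jg(\xi)\prec1$ for $j\le J+1$. Then
\[
E\langle\nabla g(\xi),\partial_\tau\xi\rangle
-\sum_{j=1}^J\frac1{j!}\langle\dot\kappa_j(\xi),E\nabla^jg(\xi)\rangle
\prec p^2\eta^J .
\]
\end{lemma}

\begin{proof}
Fix $\tau$, let $A_j$ be the Appell polynomials of $\xi$, and put
\[
r=g-\sum_{j=0}^J\langle E\nabla^jg(\xi),A_j\rangle/j! .
\]
Then $E\nabla^jr(\xi)=0$ for $j\le J$, and
$\nabla^{J+1}r=\nabla^{J+1}g$. Applying Lemma \ref{lem:wick}(i) $J$ times
gives $\nabla r(\xi)\prec\eta^J$. By the first identity in
(\ref{eq:appell}), the polynomial $g-r$ contributes the displayed sum.
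\end{proof}

\begin{lemma}
\label{lem:gram}
Let $M$ be a random $N\times p$ matrix, $N\le p$, with Poincar\'e
constant $C=p^{o(1)}$ and $EMM'=pI$. Then
$\|MM'/p-I\|_\op\prec\sqrt{N/p}$.
\end{lemma}

\begin{proof}
We follow the method of Huang and Tropp \cite{HT}. Let $f=MM'$, let
$\tilde f$ be an independent copy, and put $g=f-\tilde f$. For odd $q$ we
have $Eg^q=0$. Diagonalizing $g$ shows that each partial derivative
satisfies $\|\partial(g^q)\|^2\le q^2\tr(g^{2q-2}(\partial g)^2)$. The
Poincar\'e and H\"older inequalities therefore give
\[
(E\tr g^{2q})^{1/q}\le Cq^2
\Big(E\tr\Big(\sum(\partial g)^2\Big)^q\Big)^{1/q}.
\]
Now $\sum(\partial f)^2=(N+2)f+(\tr f)I$. By Jensen's inequality,
$x=(E\tr(f-pI)^{2q})^{1/2q}$ thus satisfies
$x^2\le O(1)\,CN^{1+1/q}(p+x)$. Since $q$ is arbitrary, the lemma
follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:size}}

First we show that $\kappa_{r+s}(X)$, viewed as an operator between its
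first $r\ge1$ and its last $s\ge1$ indices, has norm $\prec1$. By Lemma
\ref{lem:wick}(ii), this holds for the operator
$E[A_r(X)\otimes A_s(X)]$. Its generating series is
$\exp(K(a+b)-K(a)-K(b))$. So it is a sum of tensor products of cumulants,
over the partitions whose blocks all meet both groups of indices. The
one-block term is $\kappa_{r+s}$, and the other terms have norm $\prec1$
by induction on $r+s$.

It follows that $\|\kappa_d\|\prec\sqrt p$. Since $\|I_p\|=\sqrt p$, it
also follows that contracting $k\ge1$ loops in $\kappa_d$, $d\ge3$,
leaves a tensor of Euclidean norm $\prec p^{k/2}$. By (\ref{eq:h}), we
have to prove
\begin{equation}
\label{eq:gamma}
\gamma_G\prec p^{(e-v+1)/2}\quad(G\in\cG),\qquad
\gamma_G\prec p^{(e-v)/2}\quad(G\notin\cG).
\end{equation}
For $v=1$ this has just been shown.

Let $v\ge2$, let $G$ have $k$ loops, and delete them to obtain $G_0$. Its
cycle rank is $b=e-v+1-k$. Choose a set $E$ of vertices as follows. If
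$G_0$ has a cut vertex, take one non-cut vertex in each end block.
Otherwise take two distinct vertices. In both cases choose vertices
carrying loops whenever possible. Let $c$ be the number of vertices of
$E$ without loops.

Adding a new vertex $t$ adjacent to all of $E$ makes the graph
2-connected. For any edge $st$, the vertices of a 2-connected graph can
be ordered from $s$ to $t$ so that every other vertex has an earlier and
a later neighbour \cite{LEC}. Hence every vertex of $G_0$ outside $E$ has
both kinds of neighbour in $G_0$. Contract the tensors in this order,
regarding each as an operator from its earlier edges to its later edges.
The bounds above give $\gamma_G\prec p^{(k+c)/2}$.

A block of cycle rank at most one is an edge or a cycle. So a block has
cycle rank at least two if one of its vertices has degree at least $3$
within the block. If $G_0$ has a cut vertex, this gives $b\ge2c$. If it
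has none, then $c=1$ implies $b\ge2$. If it has none and $c=2$, there are
no loops and $2e\ge3v$, so $b\ge3$ unless $G=\gM$. Thus
$c\le\max(b-1,0)$ except for $\gM$, where $c=b=2$. This proves
(\ref{eq:gamma}). \hfill$\Box$

\subsection{The moment coefficients under normality}

We need some elementary facts about the tensors $a_d$. We have $a_0=n$,
$a_1=0$, $a_2=I$, and $\|a_d\|^2=n+O(1)$ for $d\ge2$. A trace of $a_d$
equals $(N/n)a_{d-2}$. The usual formula for the traceless part therefore
expresses $a_d^\circ-a_d$ as a sum over $k\ge1$ of symmetrizations of
$O(N^{-k})\,I^{\otimes k}\otimes a_{d-2k}$. In particular
$\|a_d^\circ-a_d\|=O(1)$ for $d\ge3$. For $G\in\cG$ we deduce
\begin{equation}
\label{eq:facts}
\|a_G^\circ-a_G\|=O(n^{(v-1)/2}),\qquad
\|\tr a_G\|=O(n^{v/2}),\qquad
\|a_G\|_\op\le n^{(v-1)/2}.
\end{equation}
Here $\tr$ contracts any two indices, and the operator norm refers to any
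division of the edges into two nonempty sets. For the second bound, note
that contracting $a_d$ with $a_{d'}$ in one index gives
$a_{d+d'-2}-a_{d-1}\otimes a_{d'-1}/n$. For the third, some vertex has
legs in both sets. Its tensor has operator norm at most one, being the
image under $H'$ of a diagonal tensor with unit entries. Every other
vertex contributes at most $\sqrt n$.

Let $\Sym$ denote averaging over permutations and reversals of the edges,
and put
\[
c_G=\Sym a_G^\circ/(|\Aut G|\,n^v)^{1/2},
\]
so that $F_G(M)=\langle c_G,M^{\otimes e}\rangle$. Write
$F=(F_G)_{G\in\cG_\delta}$.

\begin{lemma}
\label{lem:null}
Let $N\to\infty$. Let $Z=QR$ be an $N\times N$ standard Gaussian matrix
and $W=(ZZ'-NI)/\sqrt N$. All graphs below belong to $\cG_\delta$.

(i) Let $B_1,\dots,B_k$ be deterministic symmetric matrices with
$\tr B_a=o(N)$, $\|B_a\|_\op=o(N)$ and
$N^{-2}\tr B_aB_b\to\rho_{ab}$. Then the variables $F_G(QB_aQ')$ are
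jointly asymptotically centered normal, with covariances
$1_{\{G=G'\}}\rho_{ab}^{\,e}$.

(ii) $\langle c_G,A_e(W)\rangle-F_G(W)\to0$ in $L^2$, and the covariance
matrix of the variables $\langle c_G,A_e(W)\rangle$ tends to $I$.

(iii) Let $\rho=\operatorname{diag}(3^{-e(G)/2})$. For bounded continuous
$f$ put $\bar f(t)=Ef(\rho t+(I-\rho^2)^{1/2}\zeta)$, with $\zeta$
standard normal. Then $E[f(F(W))\mid Q]-\bar f(T)\to0$ in $L^2$.
\end{lemma}

\begin{proof}
(i) Consider a mixed moment whose graphs have $\bar v$ vertices and
$\bar e$ edges in total. The orthogonal Weingarten formula \cite{CS}
states that
\[
E\prod_{k=1}^{2\bar e}Q_{i_kj_k}
=N^{-\bar e}\sum_{\pi,\sigma}
\big(1_{\{\pi=\sigma\}}+O(N^{-1})\big)\,\delta_\pi(i)\,\delta_\sigma(j).
\]
Here $\pi$ and $\sigma$ are pairings, $\delta_\pi(i)$ indicates that
paired indices agree, and the coefficients do not depend on $i,j$. Apart
from the factors $|\Aut G|^{-1/2}$, the moment is therefore
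\[
\sum_{\pi,\sigma}\big(1_{\{\pi=\sigma\}}+O(N^{-1})\big)\,x(\pi)\,y(\sigma).
\]
The number $x(\pi)$ is $n^{-\bar v/2}$ times the contraction of the
vertex tensors $a_d^\circ$ along $\pi$. The number $y(\sigma)$ is a
product of factors $N^{-\ell}\tr(B_{a_1}\cdots B_{a_\ell})$, one for each
cycle that $\sigma$ forms with the edges. Such a factor is bounded, and
it tends to zero unless $\ell=2$.

If $\pi$ pairs two legs of the same vertex, then $x(\pi)=0$. Otherwise
each connected component of the contraction has at least two vertices,
and its value is $O(n)$. To see this, expand each $a_d^\circ$ as above
and use $u_i'u_l=\delta_{il}-1/n$. A connected network of Kronecker
symbols has value $n$. Each factor $-1/n$ deletes a link, and each factor
$I/N$ splits a vertex. Either operation creates at most one new component
and comes with a factor $O(1/n)$. A component with exactly two vertices
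has value $\|a_d^\circ\|^2=n+O(1)$. Thus $x(\pi)\to1$ if $\pi$ matches
the vertices in pairs, and $x(\pi)\to0$ otherwise.

The surviving terms have $\pi=\sigma$, an involutive automorphism of the
disjoint union of the graphs that fixes no vertex and no edge. No single
graph in $\cG$ has such an automorphism. Indeed, an automorphism of a
tree fixes a vertex or an edge, and $\gM$ has an odd number of edges.
Hence $\pi$ matches the graphs in isomorphic pairs, with $|\Aut G|$
choices for each pair. The limiting moments are those of the asserted
normal law.

(ii) We have $W=QBQ'$, where $B=(RR'-NI)/\sqrt N$ is independent of $Q$.
In every $L^r$, both $\tr B$ and $\|B\|_\op$ are $O(\sqrt N)$, and
$\|B\|^2/N^2\to1$. Also $\|\nabla_ZW\|_\op\le2\|Z\|_\op/\sqrt N$ has
bounded moments. Expand
\[
F_G(W)=\sum_{r=0}^e\binom er
\langle c_G,EW^{\otimes r}\otimes A_{e-r}(W)\rangle .
\]
By Lemma \ref{lem:wick}, it suffices to show that the contraction of
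$c_G$ with $EW^{\otimes r}$ tends to zero in norm for $r\ge1$. By the
Weingarten formula, $EW^{\otimes r}$ is a combination of tensors
$\delta_\pi$ with bounded coefficients. A coefficient tends to zero
unless $\pi$ matches the $r$ edges in pairs. The contraction of
$n^{-v/2}a_G^\circ$ with $\delta_\pi$ has squared norm $x(\tilde\pi)$,
where $\tilde\pi$ applies $\pi$ within each of two copies of $G$ and
joins their corresponding remaining legs. If $\pi$ matches edges in pairs
and $\tilde\pi$ matches vertices in pairs, then $\tilde\pi$ is an
involution of the kind considered in (i). By connectedness it maps each
copy to itself, which is impossible. So all these terms tend to zero.

By (i), applied conditionally on $B$, $F(W)$ is asymptotically standard
normal. The variables $\langle c_G,A_e(W)\rangle$ have bounded fourth
moments by Lemma \ref{lem:wick}, so their covariances converge as well.

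(iii) The entries of $R$ are independent, with
$R_{jj}^2\sim\chi^2_{N-j+1}$ and $R_{jk}\sim N(0,1)$ for $k>j$. Hence
$EB=\operatorname{diag}(n-2j)/\sqrt N$. Note that $\sum_j(n-2j)=0$ and
$\sum_j(n-2j)^2\sim n^3/3$. Lemma \ref{lem:wick}(i) gives
$\langle B-EB,M\rangle\prec\|M\|$ for deterministic $M$, with constants
in place of $p^\epsilon$. For an independent copy $\tilde B$ of $B$ it
follows that
\[
N^{-2}\tr B\Lambda\to3^{-1/2},\qquad N^{-2}\tr B\tilde B\to3^{-1},\qquad
N^{-2}\tr\Lambda^2\to1
\]
in probability. Put $\tilde W=Q\tilde BQ'$. By (i),
$(T,F(W),F(\tilde W))$ converges in distribution to
\[
\big(t,\ \rho t+(I-\rho^2)^{1/2}\zeta,\
\rho t+(I-\rho^2)^{1/2}\tilde\zeta\big),
\]
with $t,\zeta,\tilde\zeta$ independent and standard normal. The squared
$L^2$ norm in (iii) equals
$E[(f(F(W))-\bar f(T))(f(F(\tilde W))-\bar f(T))]$, which therefore tends
to zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

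The asymptotic normality of $T$ is contained in Lemma \ref{lem:null}. For
the expansion we may pass to a subsequence and assume that $h$ converges.
Put $\eta=\sqrt{n/p}\le p^{-\delta/2}$ and $\Delta_G=3^{e/2}h_G$. Below,
$\epsilon_0>0$ denotes a constant depending only on $\delta$.

\medskip\noindent
{\it Step 1. A path of Gaussian mixtures.}
Let $\mathbf X$ be an $n\times p$ matrix of independent copies of $X'$,
and let $\mathbf X_0$ be an independent standard Gaussian matrix. For
$0\le\tau\le\pi/2$ put
\[
M_\tau=H'(\sin\tau\,\mathbf X+\cos\tau\,\mathbf X_0),\qquad
\Omega=M_\tau M_\tau'/p .
\]
Let $\Gamma=UR_\Gamma$ be the QR decomposition of an independent
$p\times N$ standard Gaussian matrix. The frame $U$ is uniform and
independent of $R_\Gamma$. The orthogonal factor of $M_\tau U$ has the
null law of $Q$ at $\tau=0$ and its alternative law at $\tau=\pi/2$. It
is also the orthogonal factor of $M_\tau\Gamma/\sqrt p$. Given $M_\tau$,
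this last matrix is distributed as $\Omega^{1/2}Z$, with $Z$ an
independent $N\times N$ standard Gaussian matrix.

By tensorization, $\omega=(\mathbf X,\mathbf X_0,Z)$ has Poincar\'e
constant $p^{o(1)}$, and so does $M_\tau$. Lemma \ref{lem:gram} gives
$\|\Omega-I\|_\op\prec\eta$. Fix an integer $q\ge2/\delta$ and a smooth
$\chi:\R\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$.
Define
\[
\bar\Omega=I+\chi\big(\tr(2\Omega-2I)^{2q}\big)(\Omega-I),\qquad
\xi=\sqrt N(\bar\Omega-I),\qquad Y_\tau=\bar\Omega^{1/2}Z .
\]
We always have $\|\bar\Omega-I\|_\op\le1/2$. The argument of $\chi$ is
$\prec n\eta^{2q}\le p^{-1}$. Hence $\bar\Omega$ and $\Omega$ agree,
together with their first derivatives, outside an event whose probability
is $O(p^{-k})$ for every $k$. All these quantities are $\prec$ a fixed
power of $p$. The cutoff therefore changes moments, cumulants and their
$\tau$-derivatives by $O(p^{-k})$ for every $k$. Moreover
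\[
\|\nabla\xi\|_\op\prec\eta,\qquad\partial_\tau\xi\prec p^2 ,
\]
because $\|\nabla\Omega\|_\op\le2\|M_\tau\|_\op/p$.

Let $W=(ZZ'-NI)/\sqrt N$ and
\[
V_\tau=(Y_\tau Y_\tau'-NI)/\sqrt N
=\xi+\bar\Omega^{1/2}W\bar\Omega^{1/2}.
\]
We have $\|\nabla W\|_\op\prec1$, $\|W\|_\op\prec\sqrt N$ and
$\|\nabla\bar\Omega^{1/2}\|_\op\prec\eta/\sqrt N$. Hence
$\|\nabla(V_\tau-W)\|_\op\prec\eta$. From now on $A_j^\tau$ denotes the
Appell polynomials of $V_\tau$. Multilinearity and Lemma
\ref{lem:wick}(ii) give
\begin{equation}
\label{eq:swap}
\langle c,A_j^\tau(V_\tau)\rangle\prec\|c\|,\qquad
\langle c,A_j^\tau(V_\tau)-A_j(W)\rangle\prec\eta\|c\| .
\end{equation}
Define the polynomial statistics
\[
S_G^\tau(Y)=\big\langle c_G,A_e^\tau\big((YY'-NI)/\sqrt N\big)\big\rangle,
\qquad G\in\cG_\delta .
\]
By (\ref{eq:swap}) and Lemma \ref{lem:null}(ii), $S^\tau(Y_\tau)$ is
centered and its covariance matrix tends to $I$, uniformly in $\tau$.

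\medskip\noindent
{\it Step 2. Derivatives of the conditional power.}
Let $b$ be a measurable function of polynomial growth with
$b(Y_\tau)\prec1$, and put
\[
g(\xi)=E_Z\,b\big((I+\xi/\sqrt N)^{1/2}Z\big).
\]
For a small symmetric increment $x$ of $\xi$, let
$\tilde x=\bar\Omega^{-1/2}x\bar\Omega^{-1/2}$. The corresponding Gaussian
likelihood ratio is
\[
\frac{e^{\langle\theta,W\rangle}}{E_Ze^{\langle\theta,W\rangle}}
=\sum_l\frac{\langle\theta^{\otimes l},A_l(W)\rangle}{l!},
\]
where
\[
\theta=\frac{\sqrt N}2\big(I-(I+\tilde x/\sqrt N)^{-1}\big)
=\frac12\Big(\tilde x-\frac{\tilde x^2}{\sqrt N}+\cdots\Big).
\]
Differentiate at $x=0$. For a symmetric $j$-tensor $c$ over the symmetric
matrices we obtain
\[
\langle c,\nabla^jg(\xi)\rangle=E_Z[b(Y_\tau)\Psi_j(c)],
\]
with $\Psi_j(c)$ of the following form. Let $\tilde c$ be $c$ with
$\bar\Omega^{-1/2}$ applied to all $2j$ indices. Then $\Psi_j(c)$ is
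$2^{-j}\langle\tilde c,A_j(W)\rangle$ plus a fixed linear combination of
terms
\[
N^{-k/2}\langle\tr^k\tilde c,A_{j-k}(W)\rangle,\qquad 1\le k<j,
\]
where $\tr^k$ contracts $k$ pairs of indices. Each contraction has
operator norm $\sqrt N$, and $\|\tilde c-c\|\prec\eta\|c\|$. Applying
Lemma \ref{lem:wick} conditionally on $\xi$ gives
$E_Z\Psi_j(c)^2=O(\|c\|^2)$, uniformly in $\xi$. Thus
$\nabla^jg(\xi)\prec1$ by the Cauchy--Schwarz inequality. It also gives
\begin{equation}
\label{eq:psi}
\Psi_j(c)-2^{-j}\langle c,A_j(W)\rangle
\prec\eta\|c\|+N^{-1/2}\max\|\tr c\| .
\end{equation}
Fix an integer $J\ge6/\delta$. Lemma \ref{lem:expansion} now yields
\begin{equation}
\label{eq:deriv}
\frac d{d\tau}Eb(Y_\tau)
=\sum_{j=1}^J\frac1{j!}E\big[b(Y_\tau)\Psi_j(\dot\kappa_j(\xi))\big]
+O(p^{-\epsilon_0}).
\end{equation}

\medskip\noindent
{\it Step 3. Cumulants of the Gram matrix.}
The matrix $M_\tau$ is centered, has covariance $a_2\otimes I_p$, and has
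$d$th cumulant $\sin^d\tau\;a_d\otimes\kappa_d(X)$ for $d\ge3$. By the
Leonov--Shiryaev formula \cite{LS}, the joint cumulant of $j$ products of
two variables is the sum of the products of cumulants over all partitions
of the $2j$ variables that connect the $j$ pairs. Such a partition is a
graph with $j$ edges, and each graph arises from $2^jj!/|\Aut G|$
partitions. Hence, for $j\ge2$,
\[
\frac{\kappa_j(\sqrt N\,\Omega)}{2^jj!}
=\frac{N^{j/2}}{p^j}\sum_{G}\frac{\gamma_G(\tau)}{|\Aut G|}\,\Sym a_G .
\]
The sum is over graphs with $j$ edges and minimum degree at least $2$,
and $\gamma_G(\tau)$ is the coefficient of the interpolated row law. For
$j=1$ we have $E\Omega=I$.

Cycles give terms that do not depend on $\tau$. In any other graph,
suppressing the vertices of degree $2$ leaves a graph $G^*$ of minimum
degree at least $3$, and
$\gamma_G(\tau)=\sin^{2e(G^*)}\tau\;\gamma_{G^*}$. If $k$ vertices were
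suppressed, the $\tau$-derivative of the term has norm
$O(|h_{G^*}|(n/p)^k)$. By Proposition \ref{prop:size} and the boundedness
of $h$, this is $O(p^{-\epsilon_0})$ unless $k=0$ and $G\in\cG_\delta$.

Put $\Delta_G(\tau)=\sin^{2e}\tau\;\Delta_G$. Insert the remaining terms
in (\ref{eq:deriv}), and use (\ref{eq:psi}), (\ref{eq:facts}),
(\ref{eq:swap}) and $n\ge\sqrt p$. We arrive at
\begin{equation}
\label{eq:score}
\frac d{d\tau}Eb(Y_\tau)
=E\big[b(Y_\tau)\,\dot\Delta(\tau)'S^\tau(Y_\tau)\big]
+O(p^{-\epsilon_0}).
\end{equation}
This holds uniformly in $\tau$ and over any family of functions $b$ for
which $b(Y_\tau)\prec1$ uniformly.

\medskip\noindent
{\it Step 4. Integration along the path.}
Apply (\ref{eq:score}) to $b=\langle c,A_r^\tau\rangle$ with $\|c\|=1$,
holding the polynomial fixed. The first identity in (\ref{eq:appell})
gives $\dot\kappa_r(V_\tau)\prec1$. The choice $b=S_G^\tau$ gives
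\[
\langle c_G,\dot\kappa_e(V_\tau)\rangle=\dot\Delta_G(\tau)+o(1).
\]
For $1\le r<e$, (\ref{eq:facts}) shows that the contraction of $c_G$ with
$\dot\kappa_r(V_\tau)$ has norm $\prec n^{-1/2}$. By the second identity
in (\ref{eq:appell}) and by (\ref{eq:swap}),
\begin{equation}
\label{eq:drift}
\sup_\tau E\big\|(\partial_\tau S^\tau)(Y_\tau)+\dot\Delta(\tau)\big\|
\to0 .
\end{equation}

Let $0\le\psi\le1$ be smooth with compact support, and put
\[
f(x)=\psi(x)\exp(\Delta'x-\|\Delta\|^2/2).
\]
For measurable $|b|\le1$ consider
\[
m(\tau)=E\Big[b\;f\big(S^\tau+\Delta(\tau)\big)
\exp\big(-\Delta(\tau)'S^\tau-\|\Delta(\tau)\|^2/2\big)\Big],
\]
with all functions evaluated at $Y_\tau$. The integrand is uniformly
bounded. On differentiating, the term $\dot\Delta'S^\tau$ from
(\ref{eq:score}) cancels the corresponding term from the exponential. The
other terms are bounded multiples of $\partial_\tau S^\tau+\dot\Delta$.
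So (\ref{eq:drift}) gives $m(\pi/2)-m(0)\to0$, uniformly in $b$.

If $P_0$ and $P_1$ are the laws of $Y_0$ and $Y_{\pi/2}$, this says that
\[
\big\|\psi(S^{\pi/2}+\Delta)\,P_1-f(S^0)\,P_0\big\|_1\to0,
\]
where $\|\cdot\|_1$ is the total variation norm. By (\ref{eq:swap}) and
Lemma \ref{lem:null}, $S^0$ is asymptotically standard normal under
$P_0$. The mass of both measures therefore tends to
$1-\epsilon_\psi$, where $\epsilon_\psi=1-\lim E\psi(\zeta+\Delta)$. As
$0\le\psi\le1$, we conclude that
\begin{equation}
\label{eq:tv}
\limsup\|P_1-f(S^0)P_0\|_1\le\epsilon_\psi .
\end{equation}

\medskip\noindent
{\it Step 5. Passage to the maximal invariant.}
By Step 1 we may now remove the cutoff, both from the laws and from the
coefficients of $S^0$. At $\tau=0$ write
\[
Y=M_0\Gamma/\sqrt p=Z_*R_\Gamma/\sqrt p,\qquad Z_*=M_0U .
\]
The matrix $Z_*$ is standard Gaussian, is independent of $R_\Gamma$, and
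has the same orthogonal factor $Q$ as $Y$. The pair $(Z_*,R_\Gamma)$ has
independent normal and $\chi$ entries, so its Poincar\'e constant is at
most one. Let $W_*=(Z_*Z_*'-NI)/\sqrt N$. Then
\[
(YY'-NI)/\sqrt N-W_*=Z_*(R_\Gamma R_\Gamma'/p-I)Z_*'/\sqrt N .
\]
We have $\|R_\Gamma R_\Gamma'/p-I\|_\op\prec\eta$ by Lemma
\ref{lem:gram} applied to $\Gamma'$. Hence the gradient of the right side
in $(Z_*,R_\Gamma)$ has operator norm $\prec\eta$. As in (\ref{eq:swap}),
and by Lemma \ref{lem:null}(ii),
\[
S^0(Y)=F(W_*)+o_P(1).
\]
Take the images of the measures in (\ref{eq:tv}) under $Y\mapsto Q$ and
apply Lemma \ref{lem:null}(iii). This gives, under $H_0$,
\[
\limsup E|L-\bar f(T)|\le\epsilon_\psi .
\]
Finally let $\psi\uparrow1$. Then $\epsilon_\psi\to0$, and, because
$\rho\Delta=h$, the function $\bar f(t)$ tends locally uniformly to
$\exp(h't-\|h\|^2/2)$. Since $T$ is tight,
$L-\exp(h'T-\|h\|^2/2)\to0$ in probability, and the theorem follows.
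\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:power}}

We may argue along subsequences. If $n\ge\sqrt p$ and $\|h\|$ is bounded,
both assertions follow from Proposition \ref{prop:HS}, Theorem \ref{thm}
and Le Cam's first and third lemmas.

For the other cases, note that $\beta_n$ and $\|h\|$ are nondecreasing in
$n$. At $n=\lceil\sqrt p\rceil$ we have $h\to0$ by Proposition
\ref{prop:size}. Hence $h\to0$ and $\beta_n\to\alpha$ for all smaller
$n$. If $\|h\|\to\infty$, then by (\ref{eq:h}), for each $k>0$ there are
sample sizes between $\sqrt p$ and $n$ along which $\|h\|\to k$. Thus
$\liminf\beta_n\ge\Phi(k-z_\alpha)$ for every $k$, and $\beta_n\to1$.
\hfill$\Box$

\end{document}
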